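# On What the Iterates of Federated Q-Learning Reveal across Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn a common Q-function often face different dynamics, and their local updates then bias the result. With a constant stepsize, the last iterate of synchronous federated Q-learning is known to have error $\Omega(1/N)$ after $N$ communication rounds. A server, however, can also adapt the stepsizes, stop early and extrapolate. We determine how many rounds such methods need.

We construct two federations with different optimal policies whose local iterates are *identical* under every schedule of $N$ rounds that satisfies a mild balance condition. For $N\ge(1-\gamma)^{-2}$, their optimal Q-functions differ by $\Omega(\Gamma/N)$, where $\Gamma$ is explicit and can be as large as $(1-\gamma)^{-3}$. Conversely, if the action gap is $g$, a fixed linear combination of iterates reduces the bias to any inverse-polynomial level in $\tilde O(\Gamma/g)$ rounds. For exact updates and small gaps, the two bounds match up to logarithms in the horizon, the heterogeneity, the number of agents and the gap. We also show that the turning point of the "two-phase" error curve cannot in general be estimated from the run.

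## 1 Introduction

Fleets of vehicles, robots and sensors can share the cost of reinforcement learning by training one model together. In federated Q-learning, each of $K$ agents takes $E$ Q-learning steps in its own environment, and a server then averages their tables. When the environments differ, the target is the optimal Q-function $Q^*$ of the averaged environment. The local steps pull the tables away from this target.

Wang, Yang and Su (2025) quantified the effect. Let $H=1/(1-\gamma)$, let $N=T/E$ be the number of rounds in $T$ iterations, and let $\kappa$ measure heterogeneity. Their upper bound contains a term $\tilde O(\kappa H^3/N)$. They also give an instance on which the last iterate has error $\Omega(H/N)$ for constant stepsizes.

This leaves three natural ways to do better. The first is a time-varying stepsize, which they conjecture gives comparable error. The second comes from their experiments, where the error dips at some time $t_0$ and then climbs. Switching stepsizes at $t_0$ speeds up convergence, and they leave its estimation open. The third is extrapolation in the stepsize, which cancels the leading bias of federated averaging on smooth problems (Mangold et al., 2025).

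All three keep the update rule and make better use of its iterates. We therefore ask what the iterates determine about $Q^*$. The answer is governed by

$$
\Gamma=\max\Big\{\kappa H^2,\ \min\{\kappa^2H^3,\ \kappa\sqrt K H^{5/2}\}\Big\}=
\begin{cases}
\kappa H^2, & \kappa\le 1/H,\\
\kappa^2H^3, & 1/H\le\kappa\le\sqrt{K/H},\\
\kappa\sqrt K H^{5/2}, & \kappa\ge\sqrt{K/H}.
\end{cases}
$$

**Contributions.**

- We construct two federations that produce the same local iterates under every admissible schedule of $N$ rounds, while their optimal Q-functions are $\Omega(\Gamma/(N+H^2))$ apart (Theorem 2). This bounds every adaptive stepsize rule, stopping rule and extrapolation scheme at once. It also bounds the quality of the learned policy.
- We show that the obstruction ends at a threshold set by the action gap $g$. For small $g$ and exact updates, $\tilde\Theta(\Gamma/g)$ rounds are necessary and sufficient for any accuracy below $g/2$ (Corollary 2). With sampled updates, the same estimator attains the minimax statistical rate after a burn-in (Corollary 1).
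- We give two federations with identical infinite runs whose error curves both have two phases, but turn at times $\Theta(H)$ apart (Theorem 3).

## 2 Related Work

**Federated Q-learning.** Jin et al. (2022) introduced the averaged environment and analyzed exact local updates. Woo et al. (2023) proved linear speedup for identical environments. In that setting, Salgia and Chi (2024) showed that the last iterate needs $\tilde\Omega(H)$ rounds for any speedup. Their argument uses overestimation by the maximum (van Hasselt, 2010), as does one case of ours.

**Drift correction.** Mangold et al. (2024) computed the heterogeneity bias of federated linear stochastic approximation and removed it with control variates; see also Zhu et al. (2025). These methods change the local update, so our lower bound does not cover them.

**Extrapolation.** Mangold et al. (2025) use first-order Richardson–Romberg extrapolation for smooth, strongly convex federated optimization. For a single agent, Huo et al. (2022) use higher orders in linear problems. Zhang and Xie (2024, 2026) extrapolate the sampling bias of Q-learning, without and with tied actions. Our upper bound builds on these ideas. It also uses Chebyshev nodes to keep the weights small, as in Low et al. (2019), and the total-variance argument of Azar et al. (2013).

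**Technical comparison.** The earlier lower bounds in Table 1 compute the error of one prescribed output, which a different output may avoid. Indeed, Theorem 1 converges faster than any power of $N$ on the hard instance of Wang et al. (2025). Our lower bound shows that the information needed to correct the error can be absent from the iterates.

| Work | Stepsizes | Output | Lower bound |
|---|---|---|---|
| Salgia and Chi (2024) | constant or rescaled linear | last iterate | $\tilde\Omega(H)$ rounds for speedup |
| Wang et al. (2025) | constant | last iterate | error $H/N$ |
| This paper | adaptive, admissible | any function of all local iterates | error $H^{5/2}\sqrt{\min\{K,H\}}/N$ |

*Table 1: Lower bounds. The last two rows are for unrestricted heterogeneity and large $N$.*

## 3 Preliminaries on Q-Learning

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P$, rewards $R(s,a)\in[0,1]$ and a discount factor $\gamma$. We assume $\gamma\in[1/2,1)$, so $H\ge2$. The optimal Q-function solves $Q^*=R+\gamma PV^*$, where $V^*(s)=\max_aQ^*(s,a)$.

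The MDP has *gap at least $g>0$* if there is a policy $\pi^*$ with $Q^*(s,a)\le V^*(s)-g$ whenever $a\ne\pi^*(s)$. With a single action we take $g=\infty$.

We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm. Squares, square roots and inequalities of vectors are entrywise.

## 4 Federated Q-Learning

A *federation* consists of $K\ge2$ MDPs that differ only in their kernels $P^k$. The quantities $Q^*$, $V^*$ and $g$ refer to $\bar P=\frac1K\sum_kP^k$. The heterogeneity is at most $\kappa\in(0,2]$ if
$$\|P^k(\cdot\mid s,a)-\bar P(\cdot\mid s,a)\|_1\le\kappa\quad\text{for all }k,s,a.$$
This is the sense in which $\kappa$ enters the proofs of Wang et al. (2025). The value $\kappa=2$ imposes no restriction.

**The algorithm.** Starting from $Q_0^k=0$, agent $k$ computes
$$
Q^k_{t+1/2}(s,a)=(1-\lambda_t)Q_t^k(s,a)+\lambda_t\big(R(s,a)+\gamma V_t^k(s')\big).\tag{1}
$$
Here $\lambda_t\in[0,1]$, $V_t^k=\max_aQ_t^k(\cdot,a)$, and $s'\sim P^k(\cdot\mid s,a)$ is drawn independently for each $(t,k,s,a)$. The steps are divided into consecutive *rounds*. If step $t$ ends a round, then $Q^k_{t+1}=\frac1K\sum_lQ^l_{t+1/2}$. Otherwise $Q^k_{t+1}=Q^k_{t+1/2}$. All iterates lie in $[0,H]$.

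We call (1) the *sampled* update. The *exact* update replaces $V_t^k(s')$ by its mean $(P^kV_t^k)(s,a)$. The two coincide when the local kernels are deterministic.

**Schedules and procedures.** A round is *balanced* if it has at least two steps and one of the following holds:

- its stepsizes are all equal;
- its stepsizes are at most $1/2$, and the second largest is at least half the largest.

A schedule is *$N$-admissible* if it has at most $N$ rounds, of any lengths, and at most $H$ of them are unbalanced. With rounds of length $E\ge2$, this covers every schedule that is constant within rounds. It also covers $\lambda_t=(t+1)^{-a}$ for $a\in[1/2,1]$.

An *$N$-round procedure* knows everything except the kernels and observes all local iterates. It may launch any number of runs and choose their schedules adaptively, provided each schedule is $N$-admissible. It outputs any function of what it has seen, and it may be randomized.

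**The linear process.** Given deterministic policies $\pi_1,\dots,\pi_K$, replace the maximum in agent $k$'s update by the entry at $\pi_k$. Let $X_t^k$ and $Z_t^k$ denote the resulting exact and sampled iterates. Let $M_k$ be the transition matrix on state-action pairs induced by $P^k$ and $\pi_k$, and put $A_k=I-\gamma M_k$. Then
$$X^k_{t+1/2}=(I-\lambda_tA_k)X_t^k+\lambda_tR.\tag{2}$$
The matrix $I-\lambda_tA_k$ is nonnegative, with row sums $1-\lambda_t/H$. Under exact updates, induction gives $X_t^k\le Q_t^k$.

## 5 Main Results

### 5.1 Convergence beyond the Threshold

In this subsection every round has $E\ge2$ steps, $T=NE$, and $\pi_k=\pi^*$ for all $k$. For a constant stepsize $\lambda$, one round of (2) is a contraction. Write its fixed point as $Q_\lambda=Q^*+e(\lambda)$.

**Lemma 1 (Bias).** *Let $h_\star=1/(4\max\{1,\kappa^2H\})$. The function $e$ extends analytically to the complex disc $|\lambda|E\le h_\star$, where*
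$$\|e(\lambda)\|\le\min\{H,\ 5|\lambda|E\,\Gamma/H\}.$$

For $\delta\in(0,1)$, put $\iota=\log(4|\mathcal S||\mathcal A|KT/\delta)$.

**Lemma 2 (Noise).** *Fix a schedule with $\lambda_t\le\bar\lambda$, where $2\bar\lambda H^3\iota\le1$. With probability at least $1-\delta$, we have $\|Z_t^k-X_t^k\|\le\sqrt{2\bar\lambda H^3\iota}$ for all $t\le T$ and all $k$, and $\|Z_t^k-X_t^k\|\le5H\sqrt{\bar\lambda\iota/K}$ at all synchronization times $t\le T$.*

For an integer $m\ge1$ and $j=1,\dots,m$, define
$$
\bar\lambda=\frac{24m^3H}{T},\qquad \vartheta_j=\frac{(2j-1)\pi}{4m},\qquad \lambda^{(j)}=\bar\lambda\sin^2\vartheta_j,\qquad w_j=\frac{(-1)^{j-1}}m\cot\vartheta_j .
$$
Put $\lambda^{(0)}=\bar\lambda$. Run the algorithm once, in stages $j=0,\dots,m$. Stage $j$ uses stepsize $\lambda^{(j)}$ for $\lceil2mH/(\lambda^{(j)}E)\rceil$ rounds and ends with the table $Q^{(j)}$. The output is
$$\widehat Q=\sum_{j=1}^mw_jQ^{(j)}.$$

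**Theorem 1 (Convergence).** *Suppose the heterogeneity is at most $\kappa$ and the gap is at least $g$. Put $g_1=\min\{g,1\}$ and $C=4000$. Assume*
$$m\ge\log(4H/g_1),\qquad N\ge Cm^3N_0,\qquad\text{where } N_0=H+\kappa^2H^2+\Gamma/g.$$
*Then the schedule above is $N$-admissible, and with exact updates*
$$\|\widehat Q-Q^*\|\le(2+\log m)\,4^{1-m}H.$$
*With sampled updates, if also $T\ge Cm^3H^4\iota/g_1^2$, then with probability at least $1-\delta$,*
$$\|\widehat Q-Q^*\|\le(2+\log m)\Big(4^{1-m}H+25\sqrt{\tfrac{m^3H^3\iota}{KT}}\Big).$$

Taking $m=\lceil\log(KT)\rceil$ gives the following.

**Corollary 1.** *Once $N\ge\tilde O(N_0)$ and $T\ge\tilde O(H^4/g_1^2)$, sampled updates give error $\tilde O(\sqrt{H^3/(KT)})$ with probability at least $1-\delta$.*

**Remark 1 (Linear speedup).** This is the minimax rate for $KT$ samples per state-action pair (Azar et al., 2013). The number of rounds grows only polylogarithmically in $KT$. A bias of order $1/N$ would require order $\sqrt{KT}$ rounds.

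### 5.2 On the Fundamental Limit before the Threshold

Put $c=2^{-26}$, a constant we have not optimized, and
$$\epsilon_N=\frac{c\,\Gamma}{N+H^2}.$$

**Theorem 2 (Indistinguishable federations).** *For all $K\ge2$, $\gamma\in[1/2,1)$, $\kappa\in(0,2]$ and $N\ge1$, there are federations $\mathcal F_+$ and $\mathcal F_-$ with the following properties.*

1. *They have the same $O(KH^2)$ states, two actions and the same rewards. Both have heterogeneity at most $\kappa$ and gap at least $\min\{\epsilon_N,1/2\}$.*
2. *Under exact updates and any $N$-admissible schedule, all their local iterates coincide.*
3. *$\|Q^*_+-Q^*_-\|\ge\epsilon_N$. At some state $o$, the optimal action of each federation is suboptimal by at least $\epsilon_N$ in the other.*

*For $\kappa=2$ the local kernels are deterministic, so part 2 also holds for sampled updates.*

An $N$-round procedure makes the same choices and returns the same output on both federations. Its expected error is therefore at least $\epsilon_N/2$ on one of them. If it returns a policy, the expected loss at $o$ is at least $\epsilon_N/2$ on one of them.

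**Proof sketch.** The full proof is in Appendix D. Read backward in time, the algorithm evaluates a random walk in which all moves that fall in one round are made by the same agent. Under $\bar P$, every move would be made by a freshly drawn agent. About $H$ moves matter, and there are only $N$ rounds. By the birthday paradox, two of these moves share a round with probability $\Omega(H^2/(N+H^2))$, whatever the stepsizes.

We build chains whose payoff is sensitive to this event. They give states $x,y$ with $V^*(x)>V^*(y)$, although $V_t^k(x)\le V_t^k(y)$ at all times. Now let a state $u$ choose between $x$ and $y$, and let a state $v$ lead only to $y$. Then $u$ is better than $v$, but their estimated values are always equal. Exchanging the transitions into $u$ and $v$ changes $Q^*$ and changes no iterate.

**Corollary 2 (Threshold).** *Let $g\le\min\{1/2,\ c\Gamma/(2H^2)\}$ and $0<\epsilon<g/2$. Let $N^*$ be the least $N$ for which some $N$-round procedure with exact updates has error at most $\epsilon$ on every $K$-agent federation with heterogeneity at most $\kappa$ and gap at least $g$. Then*
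$$\frac{c\,\Gamma}{2g}\le N^*\le O\Big(\frac\Gamma g\log^3\frac H\epsilon\Big).$$

*Proof.* If $N\le c\Gamma/(2g)$, then $\epsilon_N\ge g$, and Theorem 2 applies. For the upper bound, note that $N_0\le5H^2+\Gamma/g\le2\Gamma/g$, and take $m=O(\log(H/\epsilon))$ in Theorem 1. ∎

**Remark 2 (Without a gap).** Take $\kappa=2$, $K=\lceil H\rceil$ and $N\ge\tilde O(H^2)$. Theorem 2 gives error $\Omega(H^3/N)$, which matches the heterogeneity term in Corollary 1 of Wang et al. (2025) up to logarithms. No use of the iterates improves that term uniformly over federations.

**Remark 3 (Averaging is not enough).** For $\kappa\ge1/H$, the chain in Case 1 of Appendix D has one action and does not depend on $N$. Under any $N$-admissible schedule, every exact iterate underestimates the value of its first state by at least $\epsilon_N$. So no stopping rule or convex average can replace the signed weights in Theorem 1.

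### 5.3 Discussion of the Assumptions

**Balance.** A round consisting of one exact step with stepsize $1$ is a step of value iteration for $\bar P$. Thus $H\log(H/\epsilon)$ unbalanced rounds reach accuracy $\epsilon$. Our allowance of $H$ such rounds is optimal up to this logarithm.

**Initialization.** For $\kappa\ge1/H$ and exact updates, Theorem 2 extends to any table $Q_0$ fixed in advance on twice as many states.

Pair the $i$-th smallest value of $V_0$ with the $i$-th largest. Each pair supports a distribution under which the mean of $V_0$ equals a common median. Replace each state of our construction by a pair, and each transition into it by that distribution. In every copy, call the action with the larger initial value action 1.

On the chain of Case 1 and on $y$, the pair averages of $V_t^k$ now evolve as in a run from a constant table. Such a run is a shift of the run from $0$. Hence action 1 stays greedy at both copies of $u$, and the pair averages at $u$ and $v$ stay equal. This is all the proof needs.

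**Sampling.** For $\kappa<2$ we prove the lower bound only for exact updates. We do not know whether a procedure can exploit sampling noise in that range.

## 6 The Two-Phase Phenomenon

The same hiding mechanism shows that $t_0$ cannot in general be estimated from the iterates.

**Theorem 3.** *Fix $K\ge2$, $E\ge2$ and $\lambda\in(0,1)$. There are federations $\mathcal F_\pm$ on $K+11$ states, with deterministic local kernels and the same rewards, and constants $0<\alpha_-<\alpha_+<\alpha$ and $C'$, none depending on $\gamma$, with the following property. With period $E$ and stepsize $\lambda$, the two federations have identical local iterates at all times. At every synchronization time $t$,*
$$\Big|\,\|Q_t-Q^*_\pm\|-H\big|\alpha_\pm-\alpha\big(1-(1-\lambda/H)^t\big)\big|\,\Big|\le C'.$$

For large $H$, each error curve falls from about $\alpha_\pm H$ to $O(1)$ at time
$$t_0^\pm\sim\frac H\lambda\log\frac{\alpha}{\alpha-\alpha_\pm},$$
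and then climbs to about $(\alpha-\alpha_\pm)H$. The dip occurs when the initial underestimate cancels the upward bias of the local steps. At the turning point of either federation, the error in the other is $(\alpha_+-\alpha_-)H+O(1)$. Since the runs are identical, no rule can locate both turning points, even with hindsight.

# Appendices

A bar over an agent-dependent quantity denotes its average over $k$. For a stochastic matrix $M$, write $\mathrm{Var}_M(X)=MX^2-(MX)^2$. If $0\le X\le H$, then $R(R+2\gamma MX)\le2H$ entrywise, and hence
$$(R+\gamma MX)^2\le2H+\gamma MX^2-\gamma^2\mathrm{Var}_M(X).\tag{3}$$

## A Proof of Lemma 1

Let $b_k=R-A_kQ^*=\gamma(M_k-\bar M)Q^*$. Then $\bar b=0$ and $\|b_k\|\le\kappa H$. By (2),
$$X^k_{t+1/2}-Q^*=(I-\lambda A_k)(X_t^k-Q^*)+\lambda b_k.\tag{4}$$
Put $\Phi_k=\frac1E\sum_{j=0}^{E-1}(I-\lambda A_k)^j$, and define $\Phi_0$ in the same way from $\bar A$. Since $I-(I-\lambda A_k)^E=\lambda E\,\Phi_kA_k$, the fixed point satisfies
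$$\overline{\Phi_kA_k}\;e(\lambda)=\overline{\Phi_kb_k}.$$

Now let $\lambda$ be complex, with $h=|\lambda|E\le h_\star\le1/4$. We have
$$\Phi_k=\sum_{i\ge0}\phi_i(-A_k)^i,\qquad \phi_i=\binom E{i+1}\frac{\lambda^i}E,\qquad|\phi_i|\le\frac{h^i}{(i+1)!}.$$
Also $\|A_k\|\le2$ and $\|A_k^i-\bar A^i\|\le i2^{i-1}\kappa$. Summing gives $\|\Phi_k-I\|\le2h$ and $\|\Phi_k-\Phi_0\|\le\kappa h$. The terms with $i\ge2$ contribute at most $2\kappa h^2$ to the second bound. The first bound gives $\|\bar\Phi^{-1}\|\le2$ and $\|\bar\Phi^{-1}-I\|\le4h$.

Next,
$$\overline{\Phi_kA_k}=\bar\Phi\bar A+D,\qquad D=\overline{(\Phi_k-\Phi_0)(A_k-\bar A)},\qquad\overline{\Phi_kb_k}=\overline{(\Phi_k-\Phi_0)b_k}.$$
Since $\|\bar A^{-1}\bar\Phi^{-1}D\|\le2Hh\kappa^2\le1/2$, the matrix $\overline{\Phi_kA_k}$ is invertible throughout the disc. Thus $e$ is analytic there, and
$$\|e\|\le2\big\|\bar A^{-1}\bar\Phi^{-1}\overline{\Phi_kb_k}\big\|\le4h\kappa^2H^2\le H.\tag{5}$$

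To obtain the dependence on $K$, let $\psi=\gamma\,\overline{(M_k-\bar M)b_k}$. The estimates above give $\|\bar\Phi^{-1}\overline{\Phi_kb_k}-\phi_1\psi\|\le6h^2\kappa^2H$. Since $h\le1/(4\kappa\sqrt H)$, it follows that
$$\|e\|\le h\|\bar A^{-1}\psi\|+3h\kappa H^{3/2}.$$

Let $v=\gamma^2\mathrm{Var}_{\bar M}(Q^*)$. Inequality (3) gives $v\le2H-\bar A(Q^*)^2$, so $\bar A^{-1}v\le2H^2$.

Entrywise, $|M_k-\bar M|\le K\bar M$. Centering $Q^*$ at its mean under each row of $\bar M$ and applying Cauchy–Schwarz gives $b_k^2\le\kappa Kv$. The matrix $\overline{|M_k-\bar M|}$ has row sums at most $\kappa$ and is entrywise at most $2\bar M$. A second application therefore gives $|\psi|\le\kappa\sqrt{2K\bar Mv}$.

Finally, $\bar A^{-1}/H$ is stochastic and commutes with $\bar M$. By Jensen's inequality,
$$|\bar A^{-1}\psi|\le\kappa\sqrt{2KH\,\bar M\bar A^{-1}v}\le2\kappa\sqrt KH^{3/2}.$$
Hence $\|e\|\le5h\kappa\sqrt KH^{3/2}$. Together with (5), this proves the lemma. ∎

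## B Proof of Lemma 2

Let $\tilde M_i^l$ be the sampled version of $M_l$ at step $i$, and put $\xi_i^l=\gamma(\tilde M_i^l-M_l)Z_i^l$. Fix $t$, $k$ and a state-action pair $z$. Unrolling the recursion gives
$$(Z_t^k-X_t^k)(z)=\sum_{i<t}\sum_{l,z'}\lambda_iW_i(l,z')\,\xi_i^l(z').$$
The weights $W_i\ge0$ are deterministic, and $\sum_{l,z'}W_i(l,z')=\prod_{i<j<t}(1-\lambda_j/H)$. Hence $\sum_{i,l,z'}\lambda_iW_i(l,z')\le H$.

Ordered first by $i$, the terms are martingale differences, and $|\xi_i^l|\le H$. The squares of their bounds sum to at most $\bar\lambda H^3$. Azuma's inequality and a union bound give the first claim, with failure probability at most $\delta/2$.

Now let $t$ be a synchronization time. Every contribution then passes through an average, so $W_i\le1/K$. Put $v_i^l=\gamma^2\mathrm{Var}_{M_l}(X_i^l)$. Convexity and (3) give
$$(X^l_{i+1/2})^2\le(I-\lambda_iA_l)(X_i^l)^2+\lambda_i(2H-v_i^l).$$
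The square of an average is at most the average of the squares. We can therefore unroll this inequality with the same weights, which gives $\sum\lambda_iW_iv_i^l\le2H^2$.

On the event of the first claim, $\|Z_i^l-X_i^l\|\le1$. The conditional variance of $\xi_i^l$ is then at most $2v_i^l+2$. So the total conditional variance is at most $\sigma^2=5\bar\lambda H^2/K$. Each increment is at most $b=\bar\lambda H/K$ in absolute value.

Freedman's inequality (1975) states that, for a martingale with increments bounded by $b$, the probability of having absolute value at least $\sqrt{2\sigma^2\iota}+\frac23b\iota$ and total conditional variance at most $\sigma^2$ is at most $2e^{-\iota}$. Since $\bar\lambda\iota\le1$, this level is at most $5H\sqrt{\bar\lambda\iota/K}$. A union bound finishes the proof. ∎

## C Proof of Theorem 1

Put $\bar h=\bar\lambda E$. The assumption on $N$ gives $\bar h\le24H/(CN_0)$. Hence $\bar h\le h_\star/4$ and $16\bar h\Gamma/H\le g/8$.

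**Counting rounds.** Since $\sin\vartheta_j\ge(2j-1)/(2m)$, we have $\sum_j\sin^{-2}\vartheta_j\le5m^2$. The number of rounds is at most $(4mH/\bar h)(1+5m^2)\le N$. All of them are balanced.

**Reducing to the linear process.** Let $X^{(j)}$ and $Z^{(j)}$ be the linear iterates at the end of stage $j$. Each stage contracts by a factor at most $e^{-2m}$, so
$$\|X^{(j)}-Q_{\lambda^{(j)}}\|\le He^{-2m}\le g/16.\tag{6}$$
During stage $j\ge1$, the synchronized table never moves away from $Q_{\lambda^{(j)}}$. By (6) for stage $j-1$ and Lemma 1, it stays within $g/16+15\bar h\Gamma/H$ of $Q^*$. By (4), the local steps add at most $\bar h\kappa H\le\bar h\Gamma/H$. Thus $\|X_t^k-Q^*\|<g/4$ from the end of stage 0 onward.

For exact updates, set $Z=X$. For sampled updates, the assumption on $T$ gives $\sqrt{2\bar\lambda H^3\iota}\le g_1/4$, and we work on the event of Lemma 2. In both cases $\|Z_t^k-Q^*\|<g/2$ from the end of stage 0 onward. So $\pi^*$ is greedy for $Z_t^k$, and from then on $Z$ obeys the same nonlinear recursion as $Q$.

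Each step of that recursion contracts $\max_k\|Q_t^k-Z_t^k\|$ by the factor $1-\lambda_t/H$. Hence
$$\|Q^{(j)}-Z^{(j)}\|\le He^{-2m}\qquad(j\ge1).\tag{7}$$

**Extrapolating.** The points $x_j=1-2\lambda^{(j)}/\bar\lambda=\cos2\vartheta_j$ are the zeros of the Chebyshev polynomial $\mathsf T_m$. Their Lagrange weights at $x=1$ are $1/(\mathsf T_m'(x_j)(1-x_j))=w_j$. So $\sum_jw_jp(\lambda^{(j)})=p(0)$ for every polynomial $p$ of degree less than $m$. Moreover,
$$\sum_j|w_j|\le\frac4\pi\sum_{j=1}^m\frac1{2j-1}\le2+\log m.$$

Let $p$ be the Taylor polynomial of $e$ of degree $m-1$. Lemma 1 gives $p(0)=0$. With Cauchy's estimate and $\bar h\le h_\star/4$, it also gives $\|e(\lambda^{(j)})-p(\lambda^{(j)})\|\le\frac43H4^{-m}$. Combining this with (6) and (7),
$$\|\widehat Q-Q^*\|\le(2+\log m)\Big(2He^{-2m}+\tfrac43H4^{-m}+\max_j\|Z^{(j)}-X^{(j)}\|\Big).$$
The last term is zero for exact updates. For sampled updates, Lemma 2 bounds it by $25\sqrt{m^3H^3\iota/(KT)}$. ∎

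## D Proof of Theorem 2

Fix an $N$-admissible schedule, a time $t$ and an agent $k$. Declare each step $i<t$ *active* independently with probability $\lambda_i$. List the active steps backward in time as $i_1>\dots>i_n$.

Give each round completed by time $t$ an independent uniform label in $[K]$. Give the incomplete round, if there is one, the label $k$. Let $\ell_j$ be the label of the round containing $i_j$.

**Lemma 3.** *Let $z_0=z$ and $z_j\sim M_{\ell_j}(z_{j-1},\cdot)$. Then $X_t^k(z)=\mathbb E\sum_{j=0}^{n-1}\gamma^jR(z_j)$.*

*Proof.* Both sides vanish at $t=0$. Conditioning on whether the latest step is active gives the recursion (2). Averaging over $k$ at the end of a round makes that round's label uniform. ∎

Put
$$d=2\lceil H\rceil+2\le4H,\qquad\beta=\frac{H^2}{16N+H^2}.$$
Since $\gamma^H\ge1/4$, we have $\gamma^d\ge2^{-8}$. Let $\mathcal C$ be the event that $i_j$ and $i_{j+1}$ lie in the same round for some $j<d$.

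**Lemma 4 (Birthday bound).** *For every possible value $n\ge d$, $\Pr(\mathcal C\mid n)\ge\beta$.*

*Proof.* Let $n_r$ be the number of active steps in round $r$, and let $p_r$ be its law. These counts are independent. We first check that a complete balanced round satisfies
$$p_r(0)p_r(2)\ge p_r(1)^2/8.\tag{8}$$
For $E_r\ge2$ equal stepsizes, the left side equals $\frac{E_r-1}{2E_r}p_r(1)^2$. In the other case, let $o_i=\lambda_i/(1-\lambda_i)$, and let $S$ be the sum of these odds over the round. The two largest odds are within a factor 3, so $\max_io_i\le3S/4$. Then $p_r(1)=Sp_r(0)$ and
$$p_r(2)=\tfrac12\Big(S^2-\sum_io_i^2\Big)p_r(0)\ge S^2p_r(0)/8.$$

Let $r_0$ be the round containing $i_d$, and let $I$ be the set of complete balanced rounds after $r_0$. Condition on $r_0$, on all $n_r$ with $r\notin I$, and on $b=\sum_{r\in I}n_r$. These counts determine $n$. They also determine that $i_d$ lies in $r_0$. So the conditional law of $(n_r)_{r\in I}$ is the product law conditioned on having sum $b$.

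The event $\mathcal C$ is certain if some round outside $I$ contains two of $i_1,\dots,i_d$. Otherwise, $r_0$, the incomplete round and the unbalanced rounds together contain at most $H+2$ of them. In that case $b\ge H$.

Under the product law on $I$, let $U_0$ be the probability that $b$ rounds have count 1 and the rest have count 0. Let $U_1$ be the probability that one round has count 2, $b-2$ rounds have count 1, and the rest have count 0. By (8) and the AM–GM inequality,
$$p_r(2)p_s(0)+p_r(0)p_s(2)\ge\tfrac14p_r(1)p_s(1).$$
Apply this to every configuration counted in $U_0$ and every pair $\{r,s\}$ of its occupied rounds. Each configuration counted in $U_1$ arises at most $N$ times. Therefore
$$NU_1\ge\tfrac14\binom b2U_0\ge\frac{H^2}{16}U_0 .$$
The conditional probability that $\mathcal C$ fails is zero if $U_0=0$, and is otherwise at most $U_0/(U_0+U_1)\le1-\beta$. ∎

**Lemma 5 (Reversed pair).** *There is a federation with heterogeneity at most $\kappa$, one or two actions per state, gap at least $8\epsilon_N$, and states $x,y$ such that*
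$$V^*(x)-V^*(y)\ge8\epsilon_N,\qquad V_t^k(x)\le V_t^k(y).$$
*The second inequality holds under exact updates for every $N$-admissible schedule and all $t,k$. For $\kappa=2$, the kernels are deterministic.*

*Proof.* We use chains with layers $0,\dots,d$. Each move advances one layer until layer $d$, whose states are absorbing. Only layer $d$ carries reward. For $z$ in layer 0, Lemma 3 gives
$$X_t^k(z)=H\,\mathbb E\big[R(z_d)\,(\gamma^d-\gamma^n)_+\big],\tag{9}$$
where the integrand is zero for $n\le d$. We will also use
$$\frac{\gamma^d\beta\,\Gamma}{2^{11}H^2}\ge8\epsilon_N.\tag{10}$$

**Case 1: $\kappa\ge1/H$.** Let $q=\kappa/4$ if $\kappa<2$, and $q=1$ if $\kappa=2$. There is one action. A state $(i,\mu,\nu)$ records a layer $i$, a stamp $\mu\in\{0,\dots,K\}$ and a score $\nu\in\{0,\dots,i\}$. Let $x=(0,0,0)$.

A move by agent $k$ uses two independent coins, each with success probability $q$:

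- If the first coin succeeds and $\mu=k$, the score increases by one.
- The new stamp is $k$ if the second coin succeeds, and $0$ otherwise.

When both coins fail, the move does not depend on $k$. So the heterogeneity is at most $\min\{4q,2\}\le\kappa$. For $q=1$ the moves are deterministic.

Let $B\sim\mathrm{Bin}(d-2,q^2/K)$, and let $\tau$ be a mode of $B$. The reward in layer $d$ is $\mathbf 1\{\nu\le\tau\}$. Define
$$p=\Pr(B\le\tau)-\frac{q^2}K\Pr(B=\tau),\qquad p'=\Pr(B\le\tau)-q^2\Pr(B=\tau).$$
Under $\bar P$ the moving agents are independent and uniform, so the final score is $\mathrm{Bin}(d-1,q^2/K)$. Hence $V^*(x)=\gamma^dHp$.

For the walk in Lemma 3, condition on the active steps, with $n\ge d$. If $i_j$ and $i_{j+1}$ share a round, then $\ell_{j+1}=\ell_j$. Otherwise $\ell_{j+1}$ is uniform and independent of $\ell_1,\dots,\ell_j$. The final score is thus a sum of $d-1$ independent Bernoulli variables, with mean $q^2$ in the first situation and $q^2/K$ in the second.

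It follows that the conditional mean of $R(z_d)$ is always at most $p$, and is at most $p'$ on $\mathcal C$. Put $\tilde p=p-\beta(p-p')$. By Lemma 4 and (9),
$$V_t^k(x)\le\tilde pH\,\mathbb E(\gamma^d-\gamma^n)_+\le\gamma^d\tilde pH\,\mathbb E(1-\gamma^n).$$
Add an absorbing state $y$ with reward $\gamma^d\tilde p$. By Lemma 3, the right side equals $V_t^k(y)$. Also $V^*(x)-V^*(y)=\gamma^dH\beta(p-p')$.

The standard deviation of $B$ is at most $2q\sqrt{H/K}$. By Chebyshev's inequality, at most $1+8q\sqrt{H/K}$ integers together carry mass at least $3/4$. Hence
$$p-p'=q^2\Big(1-\frac1K\Big)\Pr(B=\tau)\ge\frac1{24}\min\Big\{q^2,\ q\sqrt{K/H}\Big\}\ge\frac{\Gamma}{384H^3}.$$
Now apply (10).

**Case 2: $\kappa<1/H$.** Let $q=\kappa/4$. Then $qd\le1$, so $(1-q)^d\ge1/4$. Let $\zeta=\beta/(128d)$. Set $\sigma_k=1$ for $k\le\lfloor K/2\rfloor$, and $\sigma_k=-\lfloor K/2\rfloor/\lceil K/2\rceil$ otherwise. Then $\sum_k\sigma_k=0$ and $1/2\le|\sigma_k|\le1$.

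The states are $(i,\mu,\nu)$, with $\mu\in\{\pm1\}$ and $\nu\in\{0,\frac12,1\}$. Let $y=(0,1,\frac12)$. Every move to the next layer redraws $\mu$ uniformly and independently. The reward in layer $d$ is $\nu$.

Action 1 keeps $\nu$ unchanged. When $\nu=\frac12$ and $i<d$, there is also an action 2. Under agent $k$, it changes $\nu$ by $\pm\frac12$ with probabilities
$$q\Big(\frac12\pm\Big(\frac{\mu\sigma_k}4-\zeta\Big)\Big),$$
and otherwise keeps $\nu$. The heterogeneity is at most $q/2\le\kappa$.

Under $\bar P$, action 2 lowers the mean of $\nu$ by $q\zeta$. So action 1 is optimal and $V^*(y)=\gamma^dH/2$. By (10), the gap is at least
$$\gamma^dHq\zeta\ge2^{-11}\gamma^d\kappa\beta\ge8\epsilon_N.$$

Let $\pi_k$ choose action 2 exactly when it is available and $\mu\sigma_k>0$. Start the walk of Lemma 3 at $(y,1)$, and condition on the active steps, with $n\ge d$. Then
$$\mathbb E\,\nu_d\ge\frac12-qd\zeta+\frac q4\sum_{j=1}^{d-1}\mathbb E\Big[\mathbf 1\{\nu_j=\tfrac12,\ \mu_j\sigma_{\ell_j}>0\}\,\mu_j\sigma_{\ell_{j+1}}\Big].$$
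If $i_j$ and $i_{j+1}$ lie in different rounds, then $\ell_{j+1}$ is uniform and independent of the walk so far. The $j$-th expectation is then zero. If they share a round, then $\ell_{j+1}=\ell_j$, and the expectation is at least $(1-q)^d\cdot\frac12\cdot\frac12\ge\frac1{16}$. By Lemma 4,
$$\mathbb E[\nu_d\mid n]\ge\frac12-qd\zeta+\frac{q\beta}{64}=\frac12+\frac{q\beta}{128}.$$

Add a state $x$ that starts a deterministic path of $d$ moves, common to all agents. The path ends in an absorbing state with reward $\frac12+q\beta/128$. By (9),
$$V_t^k(x)\le X_t^k(y,1)\le V_t^k(y).$$
Finally, $V^*(x)-V^*(y)=\gamma^dHqd\zeta\ge8\epsilon_N$. ∎

**Completing the proof.** Add three states $o,u,v$ with zero reward and deterministic transitions common to all agents:

- At $u$, action 1 leads to $y$ and action 2 leads to $x$.
- At $v$, the only action leads to $y$.
- At $o$, actions 1 and 2 lead to $u$ and $v$ respectively in $\mathcal F_+$, and to $v$ and $u$ in $\mathcal F_-$.

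Lemma 5 and induction give $Q_t^k(u,2)\le Q_t^k(u,1)=Q_t^k(v,1)$. Hence $V_t^k(u)=V_t^k(v)$ for all $t$ and $k$. The federations differ only at $o$, where their updates therefore agree. So all iterates coincide, both before and after averaging.

On the other hand, $V^*(u)-V^*(v)\ge8\gamma\epsilon_N$. The two optimal action values at $o$ differ by at least $8\gamma^2\epsilon_N\ge2\epsilon_N$, and they are exchanged between the federations. Every other gap is also at least $2\epsilon_N$.

It remains to give every state two actions. First replace $R$ by $(1+R)/2$. This halves $Q^*$ and each iterate, and adds a constant to each of these tables. Then give every one-action state a second action with the same transitions and with reward lower by $1/2$. The new action's estimate never exceeds that of the original, so no $V_t^k$ changes. Its gap is $1/2$. All three parts of the theorem follow. ∎

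## E Proof of Theorem 3

Let $\theta=\lambda^2(1-\lambda)$. The two actions are identical at every state except $u$. The transitions are as follows.

- State $o$ leads to $u$ in $\mathcal F_+$ and to $v$ in $\mathcal F_-$.
- At $u$, action 1 leads to $y$ and action 2 leads to $x$. State $v$ leads to $y$.
- Agent $k$ moves $y$ to $y_k$. It moves $y_j$ to $f_1$ if $j=k$, and to $f_0$ otherwise.
- All agents move $f_0,f_1\to f\to o$ and $x\to x_1\to x_2\to x_3\to o$.

The only nonzero rewards are $R(f_1)=1$ and $R(x_3)=1/K+\theta/4$. The states form six layers arranged in a cycle.

**The runs coincide.** On the four layers starting with $\{x,y\}$, the updates are linear in the rewards and in the sequence $V_t^k(o)$. That sequence contributes equally to all states of a layer. We may therefore compute $V_t^k(y)-V_t^k(x)$ with $o$ made absorbing.

In the notation of Appendix D, let $\mathcal D$ be the event that $n\ge3$ and $i_1,i_2$ share a round. Lemma 3 gives
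$$V_t^k(y)-V_t^k(x)=\gamma^2\Big[\frac{\Pr(n\ge3)}K+\Big(1-\frac1K\Big)\Pr(\mathcal D)\Big]-\gamma^3\Big(\frac1K+\frac\theta4\Big)\Pr(n\ge4).$$
For $t<4$ the last term vanishes. For $t\ge4$, two consecutive steps among the last three share a round, because $E\ge2$. With probability $\theta$, exactly those two of the three are active. Independently, some earlier step is active with probability at least $\Pr(n\ge4)$. Hence $\Pr(\mathcal D)\ge\theta\Pr(n\ge4)$, and the difference is nonnegative.

As in Appendix D, $V_t^k(u)=V_t^k(v)$. The runs coincide, and both equal the linear process that always takes action 1.

**The error curve.** Under $\bar P$, the best expected reward per cycle from $o$ is $6\alpha_-:=1/K$ in $\mathcal F_-$, and $6\alpha_+:=1/K+\theta/4$ in $\mathcal F_+$. Summing over discounted cycles gives $\|Q^*_\pm-\alpha_\pm H\mathbf 1\|=O(1)$.

Let $t\to\infty$ along synchronization times in Lemma 3. The limit $Q_\infty$ is the value of a walk whose differences $i_j-i_{j+1}$ are independent geometric variables. The residues $i_j\bmod E$ form a random walk on $\mathbb Z_E$ whose step law has full support. Their law therefore converges geometrically to the uniform law. So the probability that $i_j$ and $i_{j+1}$ share a round converges geometrically to
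$$\omega=\frac1E\sum_{i=0}^{E-1}\big(1-(1-\lambda)^i\big)\ge\frac\lambda2 .$$
The expected reward per cycle thus converges geometrically to
$$6\alpha:=\frac1K+\Big(1-\frac1K\Big)\omega\ge\frac1K+\frac\lambda4>6\alpha_+ .$$
It follows that $\|Q_\infty-\alpha H\mathbf 1\|=O(1)$, with a constant depending only on $\lambda$ and $E$.

At synchronization times, $Q_t=Q_\infty-L^{t/E}Q_\infty$, where $L=\overline{(I-\lambda A_k)^E}$. This matrix is nonnegative, with row sums $(1-\lambda/H)^E$. Therefore
$$\big\|Q_t-\alpha H\big(1-(1-\lambda/H)^t\big)\mathbf 1\big\|=O(1),$$
uniformly in $t$ and $\gamma$. The triangle inequality completes the proof. ∎
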